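# How Far Can the Schedule Move Elo Ratings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton, Kalenkova and Roughan proved that if the log-odds of a game are not differences of skills, then some two schedules of matches give different long-term Elo ratings. This paper determines the size of that effect for every game, up to constants independent of the number of players $m$. First, we show that the set of attainable ratings has width of order $\tau\|c\|_1$ in every direction $c$, where $\tau$ is the value of an assignment problem on the log-odds. The rating gap of every pair of players sweeps an interval of length between $2\tau/3$ and $2\tau$, and both constants are optimal. Second, we show that the $(m-1)$th root of the volume of this set is comparable to the $L^{m-1}$ norm of the total log-odds around a random tour of the players. Finally, we find the sharp growth law when match frequencies may differ by a factor of at most $\kappa$. Departures from the Bradley–Terry model are then amplified by $\kappa^{1/3}$ at first, and at a square-root rate once the logistic function saturates.

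**Keywords:** Elo rating system, Bradley–Terry model, intransitivity, Elotope, pairwise comparisons.

## 1. Introduction

In the Bradley–Terry model, the log-odds that one player beats another is the difference of their skills. The Elo rating system fits this model one game at a time. When the model is correct, the choice of opponents affects how quickly the skills are learnt, but it does not affect the point about which the ratings settle.

Real games depart from the model, sometimes as plainly as Rock-Paper-Scissors and sometimes only slightly. Hamilton, Kalenkova and Roughan [11, Theorem 4.1] proved that any departure makes the long-term ratings depend on the schedule. They call the set of all attainable ratings the *Elotope*. In these terms, their theorem says that the Elotope of an intransitive game has more than one point.

That leaves open whether the dependence matters. The ratings might move very little, or move only for the players involved in a cycle, or move only under schedules in which most pairs never meet. This paper addresses all three possibilities. Its results are as follows.

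- In Section 4 we determine the width of every Elotope in every direction, up to a universal factor. One number, computable in polynomial time, governs all the widths. For the gap between two players we find the optimal constants.
- In Section 5 we determine the volume radius of every Elotope up to a universal factor. It is governed by a different statistic, and in the worst case it is smaller than the widths by a factor of order $\log m$.
- In Section 6 we bound, from both sides, the effect of schedules whose match frequencies lie within a factor $\kappa$ of each other. For bounded log-odds, the bounds match whenever the average and the largest triangle defect are comparable.
- In Section 7 we use these results to compare measures of intransitivity.

## 2. Background and Related Work

Balduzzi et al. [1] studied the stationary points of the Elo update in games with cycles. Hamilton, Kalenkova and Roughan [11] proved that every connected schedule has one such point, and obtained their dependence theorem by comparing schedules supported on spanning trees. We reuse those schedules in Section 4. According to [11], Hamilton's thesis [10] treats openness and boundedness of the Elotope and gives a polynomial-time membership test. We know that part of the thesis only through this summary. Tang, Wang and Jin [15] later showed that non-uniform matchmaking can make Elo misorder even a strongly stochastically transitive game. For linear least squares, the set of solutions obtained by varying the weights was studied by Ben-Tal and Teboulle [3] and by Hanke and Neumann [12].

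The closest geometric results come from decision analysis. Blanquero, Carrizosa and Conde [4] characterised the *efficient vectors* of a reciprocal matrix by the strong connectivity of a digraph. Furtado and Johnson showed how to extend such vectors one entry at a time [6], and wrote the efficient set as a union of convex sets indexed by Hamiltonian cycles [7]. They also expressed the range of each ratio of entries as an optimum over those cycles (see [8]), and studied rank reversals [9].

Lemma 3.1 below shows that the closure of the Elotope is the logarithm of the efficient set of $(e^{A_{ij}})$, where $A$ is the matrix of log-odds. The decomposition in that lemma is therefore the one in [7], and we do not claim it as new. Our contribution is to measure this union, which can have $(m-1)!/2$ overlapping pieces, and the part of it reached by balanced schedules. Theorem 4.1 applies equally to efficient sets, where to our knowledge it is also new.

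We borrow three techniques. The patching of cycles into a tour is adapted from Fisher, Nemhauser and Wolsey [5]. The $\ell_1$ fit of a comparison matrix and its dual appear in Jiang et al. [13]. The level-set argument of Section 6.1 is in the style of De Giorgi and Stampacchia (see [14]).

## 3. Mathematical Formulation

### 3.1. Terminology

There are $m\ge3$ players. Player $i$ beats player $j$ with probability $P_{ij}=\sigma(A_{ij})$, where $\sigma$ is the logistic function and the *advantage matrix* $A$ is real and skew-symmetric. As in [11], $A$ is a *strongly transitive additive comparison matrix* (STACM) if $A_{ij}=s_i-s_j$ for some vector $s$.

A *selection matrix* $Q$ is the symmetric, non-negative weighted adjacency matrix of a connected graph on the players. Its entries are proportional to the match frequencies, and rescaling it has no effect.

Ratings are taken modulo constants, so they lie in $X=\mathbb R^m/\mathbb R\mathbf 1$. We give $X$ the norm $\operatorname{osc}(r)=\max_i r_i-\min_i r_i$. Volume is Lebesgue measure in the coordinates $r_i-r_m$, $i<m$. The differences along the edges of any spanning tree give the same measure, since the change of coordinates is unimodular.

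An *arc* is an ordered pair of distinct players. The *weight* $w$ of a path, a cycle or any set of arcs is the sum of $A_{ij}$ over its arcs. A *tour* is a directed cycle through all the players. Let $W$ be the weight of a uniformly random tour, let $W_+=\max(W,0)$, and define
$$
\tau=\max_{\pi}\sum_{i}A_{i\pi(i)},\qquad
\omega=\max_{\text{tours }C}w(C),\qquad
\nu=\big(\mathbb E\,W_+^{m-1}\big)^{1/(m-1)},
$$
where $\pi$ ranges over all permutations. Let $\gamma$ and $\bar\gamma$ be the maximum and the mean of the *triangle defect* $|A_{ij}+A_{jk}+A_{ki}|$ over triples of distinct players. Subtracting a STACM from $A$ changes no cycle weight, and so changes none of these numbers. The matrix $A$ is a STACM exactly when $\gamma=0$, and always $\tau\ge\gamma$.

### 3.2. The Stability Equation

Put $e_{ij}=\sigma(r_i-r_j)-P_{ij}$, so that $e_{ji}=-e_{ij}$. The *final Elo score* $r(Q)$ is the point at which the expected Elo update vanishes:
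$$
\sum_jQ_{ij}e_{ij}=0\qquad\text{for every }i.\tag{1}
$$
This is the critical point equation of $\sum_{i<j}Q_{ij}\ell_{ij}(r_i-r_j)$, where $\ell_{ij}(t)=\log(1+e^t)-P_{ij}t$. That function is coercive on $X$ and has positive definite Hessian. Hence $r(Q)$ exists, is unique, and depends analytically on $Q$. Summing (1) over a set $S$ of players gives
$$
\sum_{i\in S,\ j\notin S}Q_{ij}e_{ij}=0.\tag{2}
$$

The *Elotope* $\mathcal E$ is the set of all $r(Q)$. For a spanning tree $T$, the *tree score* is the point with $r_i-r_j=A_{ij}$ on every edge of $T$. It solves (1) when $Q$ is supported on $T$, so it lies in $\mathcal E$.

The *slack* of the arc $(i,j)$ at $r$ is $A_{ij}-(r_i-r_j)$. Let $G_>(r)$ and $G_\ge(r)$ be the digraphs of arcs with positive and non-negative slack. For a tour $C$, put
$$
\Delta_C=\{r\in X: C\subseteq G_\ge(r)\}.
$$
The slacks around $C$ sum to $w(C)$, and each choice of slacks with this sum determines one point of $X$. So $\Delta_C$ is empty if $w(C)<0$. Otherwise it is a simplex of volume $w(C)^{m-1}/(m-1)!$, reduced to a point if $w(C)=0$. Its vertices are the tree scores of the paths obtained by deleting one arc of $C$.

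**Lemma 3.1.** *(i) If $G_>(r)$ is strongly connected, then $r=r(Q)$ for some $Q$ with all off-diagonal entries positive. (ii) The closure of $\mathcal E$ is $\bigcup_C\Delta_C$, and it differs from $\mathcal E$ by a null set.*

*Proof.* (i) Every arc of $G_>(r)$ lies on a directed cycle. Adding such cycles gives a circulation $f$ that is positive on every arc. Set $Q_{ij}=Q_{ji}=f_{ij}/|e_{ij}|$ on these arcs, and $Q_{ij}=1$ on pairs with zero slack. Then (1) is the conservation law for $f$.

(ii) Let $r=r(Q)$. If no arc of $G_\ge(r)$ left some non-empty proper set $S$, every $e_{ij}$ in (2) would be positive. This is impossible because $Q$ is connected. So $G_\ge(r)$ is strongly connected. By Camion's theorem, a strongly connected digraph with at least one arc between every two vertices has a Hamiltonian cycle [2, Chapter 1]. Hence $r$ lies in some $\Delta_C$.

Conversely, if $w(C)>0$, the interior of $\Delta_C$ lies in $\mathcal E$ by (i). If $w(C)=0$, then $\Delta_C$ is a tree score. ∎

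A *contrast* is a vector $c$ with $\sum_ic_i=0$. The values of $\langle c,r(Q)\rangle$ form an interval, because the selection matrices form a convex set. By Lemma 3.1, its endpoints are attained at tree scores. We call its length $\operatorname{wid}(c)$, and write $\operatorname{wid}_{ij}$ for the length of the range of $r_i-r_j$.

## 4. Dependence on the Selection Matrix

We state the main theorem in full and prove its first two parts here. The third needs a longer argument, given in Section 5.

**Theorem 4.1.** *The following hold for every $m\ge3$ and every advantage matrix.*

*(a) For every pair $i\ne j$,*
$$
\tfrac23\tau\le\operatorname{wid}_{ij}\le2\tau,
$$
*and $\operatorname{wid}_{ij}\ge\tau$ for some pair. None of the constants $\frac23$, $2$ and $1$ can be improved.*

*(b) For every contrast $c$,*
$$
\tfrac1{24}\,\tau\|c\|_1\le\operatorname{wid}(c)\le\tau\|c\|_1 .
$$

*(c) The volume of the Elotope satisfies*
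$$
2^{-19}\,\nu\le\operatorname{vol}(\mathcal E)^{1/(m-1)}\le\nu .
$$

The dependence theorem of [11] follows, since $\tau>0$ when $A$ is not a STACM. Part (a) also shows that intransitivity cannot be confined to a few players: the ranges of any two rating gaps differ by a factor of at most three.

If $A$ is a STACM, all the quantities vanish. We assume from now on that it is not.

### 4.1. Gaps Between Two Players

Fix a permutation attaining $\tau$. Its cycles have non-negative weight, and we may replace any cycle of length two by fixed points.

**Step 1. We have $\frac23\tau\le\omega\le\tau$.** The upper bound is clear, as is the case of a single cycle. Otherwise, regard fixed points as loops and delete a uniformly random arc from each cycle, independently. The remaining paths have expected total weight at least $\frac23\tau$.

Join the paths into a tour, either in a fixed cyclic order or in the opposite cyclic order, each with probability $\frac12$. Every path keeps its own direction. The first and last players of each path are uniformly distributed on its cycle. So the expected weight of a link from one cycle to another is the mean of $A$ between them, which changes sign when the two cycles are exchanged. The links therefore have expected total weight zero, and some tour has weight at least $\frac23\tau$.

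**Step 2. Lower bounds.** Let $C$ have weight $\omega$. Put all the slack on an arc of the part of $C$ from $i$ to $j$, or all of it on an arc of the other part. The two resulting tree scores differ by $\omega$ in $r_i-r_j$, as is implicit in [8]. Thus $\operatorname{wid}_{ij}\ge\frac23\tau$.

Next let $C_1,\dots,C_k$ be the non-trivial cycles of the permutation, and pick an arc $(u_a,v_a)$ on each. Join $v_a$ to $u_{a+1}$ for $a<k$, and attach the other players to $u_1$. Deleting one edge from each cycle leaves a spanning tree. If the deleted edge is $u_av_a$, then $r_{u_a}-r_{v_a}=A_{u_av_a}-w(C_a)$. Otherwise $r_{u_a}-r_{v_a}=A_{u_av_a}$. So two such trees differ by $\sum_aw(C_a)=\tau$ in $r_{u_1}-r_{v_k}$.

**Step 3. Upper bound.** Let $r,r'\in\mathcal E$. There is a simple path $R$ from $i$ to $j$ in $G_\ge(r)$, and a simple path $R'$ from $j$ to $i$ in $G_\ge(r')$. Hence
$$
(r_i-r_j)-(r'_i-r'_j)\le w(R)+w(R').\tag{3}
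$$
Together, the paths enter and leave each player equally often, and at most twice. Add loops, which have weight zero, to make every in-degree and out-degree two. The adjacency matrix is now twice a doubly stochastic matrix. By Birkhoff's theorem, its weight is at most $2\tau$.

**Step 4. Sharpness.** In these examples, entries not specified directly or by skew-symmetry are zero.

For $m=3$, the closure of $\mathcal E$ is one simplex, and every $\operatorname{wid}_{ij}$ equals $\tau$.

For even $m\ge6$, give weight $1$ to the arcs of the paths $1,2,\dots,m$ and $m,m-2,\dots,2,m-1,m-3,\dots,1$, which share no pair. Their tree scores give $\operatorname{wid}_{1m}\ge2(m-1)$, while $\tau\le m$.

For $m=6$, give weight $2$ to each arc of $1\to2\to3\to1$ and weight $1$ to each arc of $4\to5\to6\to4$. Then $\tau=9$. A simple path from $1$ to $2$ has weight at most $2$, and one from $2$ to $1$ has weight at most $4$. By (3), $\operatorname{wid}_{12}\le6=\frac23\tau$. This proves (a). ∎

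### 4.2. General Contrasts

The upper bound in (b) follows from (a) and the inequality $|\langle c,d\rangle|\le\frac12\|c\|_1\operatorname{osc}(d)$.

For the lower bound, take a tour $C$ of weight $\omega$, and give player $v$ the mass $|c_v|$. Fix a player $i$. Let $j$ be the first player after $i$ such that the segment from $i$ to $j$, endpoints included, has mass at least $\frac12\|c\|_1$. The segment from $j$ to $i$, endpoints included, then has at least this mass too.

The chord $ij$ splits $C$ into two cycles whose weights sum to $\omega$. One of them, $C'$, has weight at least $\omega/2>0$, and hence at least three players. The set $R$ of players outside $C'$ satisfies
$$
|c_i|+|c_j|+\sum_{y\in R}|c_y|\ge\tfrac12\|c\|_1 .
$$

Let $M$ be the maximum of $|c_v+\sum_{y\in R'}c_y|$ over $v\in\{i,j\}$ and $R'\subseteq R$. Then $|c_i|,|c_j|\le M$. Taking for $R'$ the players with $c_y>0$, and then those with $c_y<0$, gives $\sum_{y\in R}|c_y|\le2M$. Therefore $M\ge\|c\|_1/8$.

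Choose $v$ and $R'$ attaining $M$. Attach the players of $R'$ to $v$, and those of $R\setminus R'$ to another player of $C'$. Now delete either the arc of $C'$ entering $v$ or the arc leaving $v$. The two tree scores differ by $\pm w(C')$ on $\{v\}\cup R'$ and agree elsewhere. Hence
$$
\operatorname{wid}(c)\ge w(C')M\ge\frac{\omega\|c\|_1}{16}\ge\frac{\tau\|c\|_1}{24}.
$$
This proves (b). ∎

## 5. Volume of the Elotope

Write $p=m-1$ and $V=\operatorname{vol}(\mathcal E)$. There are $p!$ tours, so Lemma 3.1 gives
$$
\frac{\omega^p}{p!}\le V\le\sum_C\frac{w(C)_+^p}{p!}=\nu^p .
$$
This proves the upper bound in Theorem 4.1(c). Since $\nu\le\omega$, it also proves the lower bound for $m<512$.

For large $m$, the difficulty is that a point can lie in very many of the simplices. We construct regions of the Elotope whose defining cycle can be read off from the order of the ratings, given a colouring of the players with five colours. No point then lies in more than $5^m$ regions, and this costs only a constant factor in $V^{1/p}$.

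### 5.1. Two Preliminary Lemmas

**Lemma 5.1.** $V\ge(\gamma/11)^p$.

*Proof.* Label the players so that $1\to2\to3\to1$ has weight $\gamma$. The ratings of these three players for which all three slacks are positive form a triangle of area $\gamma^2/2$.

If $y\ge4$ has $r_y$ strictly between $r_1+A_{y1}$ and $r_2+A_{y2}$, then $G_>(r)$ has an arc from $y$ to one of $1,2$ and an arc to $y$ from the other. If this holds for all $y\ge4$, then $r\in\mathcal E$ by Lemma 3.1. So
$$
V\ge\frac{\gamma^2}2\,\mathbb E\prod_{y\ge4}|U+A_{y1}-A_{y2}|,
$$
where $U=r_1-r_2$ for a uniform point of the triangle.

The density of $U$ is at most $2/\gamma$. Each factor therefore stochastically dominates a uniform variable on $[0,\gamma/4]$, and its logarithm has mean at least $\log(\gamma/(4e))$. Jensen's inequality gives $V\ge\frac{\gamma^2}{2}\big(\frac{\gamma}{4e}\big)^{m-3}\ge(\gamma/11)^p$. ∎

**Lemma 5.2.** *There is a vector $s$ such that $N_{ij}=A_{ij}-s_i+s_j$ has the following properties. For all players $u,v$, at least $m^2/32$ pairs $(a,b)\in\{1,\dots,m\}^2$ satisfy $N_{va},N_{ab},N_{bu}\ge0$. Moreover, $|N_{uv}|\le2\gamma$.*

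*Proof.* Let $s$ minimise $\sum_{i<j}|A_{ij}-s_i+s_j|$. The subgradient condition gives a skew-symmetric matrix $S$ with entries in $[-1,1]$ and zero row sums, such that $S_{ij}=\operatorname{sign}N_{ij}$ whenever $N_{ij}\ne0$.

Let $J$ be the all-ones matrix. Then $JS=SJ=0$, so $(J+S)^3=m^2J+S^3$. The non-zero singular values of a real skew-symmetric matrix occur in pairs, so $\|S\|_{\rm op}\le\|S\|_F/\sqrt2\le m/\sqrt2$. Rows and columns of $S$ have Euclidean norm at most $\sqrt m$. Hence $|(S^3)_{vu}|\le m^2/\sqrt2$, and
$$
\sum_{a,b}(1+S_{va})(1+S_{ab})(1+S_{bu})\ge(1-2^{-1/2})m^2>m^2/4 .
$$
Each term is at most $8$, and vanishes unless $N_{va},N_{ab},N_{bu}\ge0$. This proves the first claim.

For such a pair, the closed walk $u,v,a,b,u$ has weight at least $N_{uv}$. Its weight is also the sum of the weights of two possibly degenerate triangles. So $N_{uv}\le2\gamma$, and skew-symmetry gives the second claim. ∎

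### 5.2. The Lower Bound

Assume $m\ge512$ and put $k_0=\lfloor m/512\rfloor$. Fix $s$ and $N$ from Lemma 5.2, and write $x=r-s$. The slack of $(i,j)$ is then $N_{ij}-(x_i-x_j)$.

A *list* $M$ of length $|M|=k$ is a sequence of arcs $(u_1,v_1),\dots,(u_k,v_k)$ on $2k$ distinct players. Put $t(M)=\sum_aN_{u_av_a}$. Call $M$ *heavy* if
$$
1\le k\le k_0,\qquad t(M)\ge16\gamma,\qquad N_{u_av_a}\ge4t(M)/m\ \text{ for all }a.
$$

**Step 1. Completing a heavy list to a cycle.** For each $a$ in turn, join $v_a$ to $u_{a+1}$ through two unused players, using three arcs with $N\ge0$. Here $u_{k+1}=u_1$.

At most $4k_0-2$ players are in use before any such choice. So at most $m+2m(4k_0-2)\le m^2/64$ of the pairs in Lemma 5.2 repeat a player or contain a used one. Thus $M$ has at least $(m^2/64)^k$ completions.

A completion is a sequence $z=(z_1,\dots,z_{4k})$ of distinct players with $(z_{4a-3},z_{4a-2})=(u_a,v_a)$. Every arc of the cycle $z$, including $(z_{4k},z_1)$, has $N\ge0$. The completion determines $M$.

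**Step 2. A region for each completion.** Write $t=t(M)$. Let $\mathcal R_z$ be the set of ratings such that:

- the slack of $(z_j,z_{j+1})$ lies in $(0,t/m)$ for $1\le j<4k$;
- every player $y$ outside $z$ satisfies $x_{z_{4k}}+2\gamma<x_y<x_{z_1}-2\gamma$.

The first condition gives $x_{z_1}-x_{z_{4k}}\ge t-4kt/m\ge\frac{127}{128}t$. So the closing arc $(z_{4k},z_1)$ has positive slack. Since $|N|\le2\gamma$, the arcs $(z_{4k},y)$ and $(y,z_1)$ also have positive slack. Hence $G_>(r)$ is strongly connected, and $\mathcal R_z\subseteq\mathcal E$.

Because $t\ge16\gamma$, the interval allowed for each $x_y$ has length at least $t/2$. Therefore
$$
\operatorname{vol}(\mathcal R_z)\ge(t/m)^{4k-1}(t/2)^{m-4k}\ge2^{-p}\,t^p\,m^{-4k}.
$$

**Step 3. The regions overlap little.** Any four consecutive arcs of the path $z$ include an arc of $M$, which has $N\ge4t/m$. Their slacks total less than $4t/m$. So $x_{z_j}>x_{z_{j+4}}$ throughout $\mathcal R_z$.

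Colour $z_j$ by the residue of $j$ modulo $4$, and give all other players a fifth colour. From the colouring and any point of $\mathcal R_z$, we recover $z$ by sorting each of the first four colour classes by $x$. A point therefore lies in at most $5^m$ regions, counted over all heavy lists and all completions. Adding the volumes gives
$$
\sum_{M\text{ heavy}}t(M)^p\,m^{-2|M|}\le2^p\,64^{k_0}\,5^m\,V.\tag{4}
$$

**Step 4. A random list.** Choose a list of length $k_0$ uniformly, and let $Z$ be the sum of the positive parts $(N_{uv})_+$ over its arcs.

Suppose that $Z\ge32\gamma$, and discard the arcs with $N<Z/(2k_0)$. The remaining list $M$ has $Z/2\le t(M)\le Z$, and each of its arcs has $N\ge Z/(2k_0)\ge4t(M)/m$. So $M$ is heavy.

A given list of length $k$ occurs as a subsequence of the random list with probability at most $\binom{k_0}k(2/m)^{2k}\le8^{k_0}m^{-2k}$. By Lemma 5.1 and (4),
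$$
\mathbb EZ^p\le(32\gamma)^p+2^p8^{k_0}\sum_{M\text{ heavy}}t(M)^pm^{-2|M|}\le\big(352^p+4^p\,5^m\,512^{k_0}\big)V .
$$
As $5^m\le6^p$ and $512^{k_0}\le2^p$, the bracket is at most $352^p+48^p\le400^p$. Thus
$$
\|Z\|_{L^p}\le400\,V^{1/p}.\tag{5}
$$

**Step 5. From lists to tours.** Generate the random tour by a uniform ordering $\pi(1),\dots,\pi(m)$, with indices taken modulo $m$. For $1\le j\le m$, put
$$
Z_j=\sum_{a=1}^{k_0}\big(N_{\pi(j+2a-1),\,\pi(j+2a)}\big)_+ .
$$
Each $Z_j$ is distributed as $Z$. Each arc of the tour appears in exactly $k_0$ of these sums, and $W$ is the sum of $N$ around the tour. So $k_0W_+\le\sum_jZ_j$. Minkowski's inequality and (5) give
$$
\nu\le\frac m{k_0}\|Z\|_{L^p}\le1024\cdot400\,V^{1/p}<2^{19}V^{1/p}.
$$
This completes the proof of Theorem 4.1. ∎

**Corollary 5.3.** *There is a universal constant $c_0>0$ such that*
$$
c_0\max\Big\{\frac{\tau}{\log m},\ m\bar\gamma\Big\}\le\operatorname{vol}(\mathcal E)^{1/(m-1)}\le\tau .
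$$

*Proof.* The upper bound follows from $\nu\le\tau$. For $m<512$, use $V\ge\omega^p/p!$ and $\bar\gamma\le\tau\le\frac32\omega$.

For $m\ge512$ we use (5). The mean of $|N|$ over all arcs is at least $\bar\gamma/3$, so $\|Z\|_{L^p}\ge\mathbb EZ\ge k_0\bar\gamma/6$. Next put $k=\min\{k_0,\lceil m/\log m\rceil\}$. Averaging over rotations shows that a heaviest tour contains a list $M$ of length $k$ with $t(M)\ge k\omega/m$. The random list begins with $M$ with probability at least $m^{-2k}\ge e^{-3p}$. Hence $\|Z\|_{L^p}\ge e^{-3}k\omega/m$. ∎

## 6. Balanced Selection Matrices

The extreme ratings in Section 4 come from trees. We now require every pair to meet regularly. Call $Q$ *$\kappa$-balanced* if, after rescaling, all its off-diagonal entries lie in $[1,\kappa]$. Let $D_\kappa$ be the supremum of $\operatorname{osc}(r(Q)-r(Q'))$ over $\kappa$-balanced $Q$ and $Q'$. Define
$$
\Phi(\varepsilon)=\varepsilon\,\min\Big\{m,\ \max\big\{\kappa^{1/3},(\kappa\varepsilon)^{1/2}\big\}\Big\}.
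$$

**Theorem 6.1.** *For each $B\ge1$ there are constants $c_B,C_B>0$ with the following property. If $m\ge4$, $\kappa\ge2$ and $|A_{ij}|\le B$ for all $i,j$, then*
$$
c_B\,\Phi(\bar\gamma)\le D_\kappa\le C_B\,\Phi(\gamma).
$$

In particular, schedules within a factor of two of a round robin already disagree by order at least $\bar\gamma$.

Throughout the proof, $\beta=\sigma'(B+1)$, and $C_1,C_2,C_3$ depend only on $B$. We use
$$
\beta\min\{|u|,1\}\le|\sigma(a+u)-\sigma(a)|\le|u|/4\qquad(|a|\le B,\ u\in\mathbb R).\tag{6}
$$

### 6.1. The Upper Bound

**Lemma 6.2.** *Suppose that $|A_{ij}-s_i+s_j|\le\varepsilon$ for all $i,j$, where $\varepsilon>0$. If $Q$ is $\kappa$-balanced, then $\operatorname{osc}(r(Q)-s)\le8\varepsilon K^*$, where*
$$
K^*=\max\big\{(4\kappa/\beta)^{1/3},\ (4\kappa\varepsilon/\beta)^{1/2}\big\}.
$$

*Proof.* Normalise $x=r(Q)-s$ to have median zero. Put $S_k=\{i:x_i>k\varepsilon\}$ and $F_k=|S_k|/m$, so that $F_0\le\frac12$. Note that $r_i-r_j-A_{ij}\ge x_i-x_j-\varepsilon$.

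Apply (2) to $S_k$, where $k\ge1$. By (6), every $e_{ij}$ across this cut is at least $-\varepsilon/4$. It can be negative only if $x_i-x_j<\varepsilon$, which forces $i\in S_k\setminus S_{k+1}$ and $j\in S_{k-1}\setminus S_k$. If $j\notin S_0$, then $e_{ij}\ge\beta\varepsilon\mu_k$, where $\mu_k=\min\{k-1,1/\varepsilon\}$. Hence
$$
\tfrac12\beta\mu_kF_k\le\tfrac14\kappa\,(F_{k-1}-F_k)(F_k-F_{k+1}).
$$

Write $f_k=\sqrt{F_k}$, $a=f_{k-1}-f_k$ and $b=f_k-f_{k+1}$. Then $F_{k-1}-F_k=a^2+2af_k$ and $F_k-F_{k+1}\le\min\{F_k,2bf_k\}$. Their product is at most $F_k(a^2+4ab)\le2F_k(a+b)^2$. Therefore
$$
f_{k-1}-f_{k+1}\ge\sqrt{\beta\mu_k/\kappa}\qquad\text{whenever }F_k>0 .
$$

If $F_{2K}>0$, summing over $K<k\le2K$ gives $K^2\min\{K,1/\varepsilon\}\le4\kappa/\beta$, and so $K\le K^*$. Taking $K=\lfloor K^*\rfloor+1\le2K^*$ shows that $\max_i x_i\le4\varepsilon K^*$. Replacing $(A,r,s)$ by $(-A,-r,-s)$ gives the matching bound on $\min_i x_i$. ∎

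The vector $s_i=A_{im}$ satisfies the hypothesis with $\varepsilon=\gamma$. So $D_\kappa\le16\gamma K^*$. The same vector shows that $\tau\le m\gamma$, so $D_\kappa\le2m\gamma$ by Theorem 4.1(a). Together these give the upper bound in Theorem 6.1.

### 6.2. The Lower Bound

We arrange players in layers and build two schedules whose disagreement accumulates from one layer to the next. Fix an integer $L$ with $2\le L\le m/2$ and a real number $\theta>0$. Put $n=\lfloor m/(2L)\rfloor$, so that $m\le4Ln$.

**Step 1. Choosing the layers.** Inserting a fourth player into each of the three arcs of a triangle gives three 4-cycles whose weights sum to twice the weight of the triangle. So the mean absolute weight of a 4-cycle is at least $\frac23\bar\gamma$.

Take disjoint layers $Y_1,\dots,Y_L$, each made of $n$ disjoint couples of players. For a couple $\{i,i'\}$ in $Y_l$ and a couple $\{j,j'\}$ in $Y_{l+1}$, consider the arc sets $\{(i,j),(i',j')\}$ and $\{(i,j'),(i',j)\}$. Their weights differ by the weight of the 4-cycle $i,j,i',j'$. Put the heavier set in $H^+$ and the other in $H^-$. Do this for all such pairs of couples.

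Averaging over all choices of layers and couples, we find one for which
$$
w(H^+)-w(H^-)\ge\tfrac23(L-1)n^2\bar\gamma\ge\tfrac13Ln^2\bar\gamma.\tag{7}
$$

Define symmetric weights $h^\pm_{ij}$ as follows. A pair within a layer has weight $32$. A pair in consecutive layers has weight $2$ if it is joined by an arc of $H^\pm$, and weight $1$ otherwise. All other pairs have weight zero. Each player in a layer has total weight $3n$ to each adjacent layer.

**Step 2. The schedules.** Let $r^\pm$ minimise the coercive, strictly convex function
$$
\sum_{i<j}\Big[\ell_{ij}(r_i-r_j)+\tfrac\theta2h^\pm_{ij}(r_i-r_j-A_{ij})^2\Big]
$$
on $X$. We omit the sign when it plays no role. With $u_{ij}=r_i-r_j-A_{ij}$, the minimiser satisfies
$$
\sum_j\big(e_{ij}+\theta h_{ij}u_{ij}\big)=0\qquad\text{for every }i.\tag{8}
$$
This is (1) for $Q_{ij}=1+\theta h_{ij}u_{ij}/e_{ij}$, $i\ne j$, where $0/0$ is read as $0$. The matrix $Q$ is symmetric, and (6) gives
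$$
1\le Q_{ij}\le1+\theta h_{ij}(1+|u_{ij}|)/\beta.\tag{9}
$$
Thus $r^\pm$ are the final scores of selection matrices $Q^\pm$.

Summing (8) over $U_l=Y_1\cup\dots\cup Y_l$, for $l<L$, gives
$$
\theta\sum_{i\in Y_l,\ j\in Y_{l+1}}h_{ij}u_{ij}=-\sum_{i\in U_l,\ j\notin U_l}e_{ij}.\tag{10}
$$
The sum on the right has at most $m^2/4\le4L^2n^2$ terms.

**Step 3. The schedules are balanced.** Let $a$ be the largest $|r_i-r_j|$ within a layer, and $b$ the largest between consecutive layers.

The weights on the left of (10) total $6n^2$, and $|e_{ij}|\le1$. So a weighted mean of the differences $r_i-r_j$ from $Y_l$ to $Y_{l+1}$ has absolute value at most $B+L^2/\theta$. These differences lie within $2a$ of each other, so
$$
b\le2a+B+L^2/\theta .
$$

For $i\in Y_l$, let $\bar r_l$ be the mean rating in $Y_l$. Equation (8) gives
$$
64n\theta\,|r_i-\bar r_l|\le m+64n\theta B+6n\theta(b+B).
$$
Hence $a\le L/(8\theta)+2B+(b+B)/4$.

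Combining the two inequalities yields $a\le5B+L^2/\theta$ and $b\le11B+3L^2/\theta$. So $|u_{ij}|\le12B+3L^2/\theta$ whenever $h_{ij}>0$. By (9), there is $C_1\ge1$ with
$$
1\le Q^\pm_{ij}\le C_1(\theta+L^2).\tag{11}
$$

**Step 4. The scores are far apart.** Put $\delta=\operatorname{osc}(r^+-r^-)$. For either sign, the rating differences telescope:
$$
\sum_{l<L}\ \sum_{i\in Y_l,\ j\in Y_{l+1}}h_{ij}(r_i-r_j)=3n\Big(\sum_{i\in Y_1}r_i-\sum_{j\in Y_L}r_j\Big).
$$
The two values of this expression differ by at most $6n^2\delta$. Also $|e^+_{ij}-e^-_{ij}|\le\min\{\delta/4,1\}$. Sum (10) over $l$, subtract the equations for the two signs, and apply (7). Dividing by $n^2$ gives
$$
\tfrac13\theta L\bar\gamma\le6\theta\delta+L^3\min\{\delta,4\}.\tag{12}
$$

**Step 5. Choosing $L$ and $\theta$.** Put $\Lambda=\Phi(\bar\gamma)/\bar\gamma$. Then $\Lambda\le m$ and $\Lambda^2\min\{\Lambda,1/\bar\gamma\}\le\kappa$. Let $C_2=\sqrt{C_1(25+3B)}$, which is at least $5$.

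First suppose that $\Lambda\ge2C_2$. Take
$$
L=\lfloor\Lambda/C_2\rfloor,\qquad\theta=25L^2\min\{L,1/\bar\gamma\}.
$$
Then $2\le L\le m/2$. Since $\bar\gamma\le3B$, the upper bound in (11) is at most $C_2^2L^2\min\{L,1/\bar\gamma\}\le\kappa$. If $\delta<L\bar\gamma/36$, then (12) gives
$$
\tfrac{25}6\min\{L\bar\gamma,1\}<\min\{L\bar\gamma/36,\,4\},
$$
which is false. Hence $D_\kappa\ge L\bar\gamma/36\ge\Phi(\bar\gamma)/(72C_2)$.

Now suppose that $\Lambda<2C_2$, and take $L=2$. For every $\theta\le1$, the schedules are $5C_1$-balanced by (11). Lemma 6.2, with $s=0$ and $\varepsilon=B$, then gives $\operatorname{osc}(r^\pm)\le C_3$ uniformly in such $\theta$. Choose
$$
\theta=\frac{\beta}{32(1+B+C_3)}.
$$
By (9), both schedules are $2$-balanced. By (12), $D_\kappa\ge\delta\ge\theta\bar\gamma/21\ge\theta\,\Phi(\bar\gamma)/(42C_2)$. This completes the proof of Theorem 6.1. ∎

## 7. Measuring Intransitivity

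Let $A^{\rm tr}$ be the STACM formed from the row means of $A$, and let $A^{\rm cyc}=A-A^{\rm tr}$. The statistic proposed in [11] is
$$
I(A)=\frac{1+\|A^{\rm cyc}\|_F}{1+\|A^{\rm tr}\|_F},
$$
with $\|A^{\rm cyc}\|_F$ serving as a proxy for the size of the Elotope. Theorem 4.1 suggests $\tau$ for that role. It is measured in rating units, it is found by solving one assignment problem, and it gives the range of every rating gap to within a factor of three. The following examples compare these quantities.

### 7.1. Rock, Paper and Scissors

For three players, $\tau=\gamma$ and the closure of the Elotope is a triangle of area $\gamma^2/2=\nu^2$. So the upper bound in Theorem 4.1(c) is attained.

### 7.2. Small Errors in Every Match-Up

Let $A_{ij}=(i-j)/m+\varepsilon T_{ij}$, where $m\ge4$, $0<\varepsilon\le1$, and $T$ is any skew-symmetric matrix with off-diagonal entries $\pm1$. Every triangle defect is $\varepsilon$ or $3\varepsilon$. Taking disjoint triangles gives $\lfloor m/3\rfloor\varepsilon\le\tau\le m\varepsilon$.

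For every sign pattern, each $\operatorname{wid}_{ij}$ and the volume radius therefore have order $m\varepsilon$. Moreover, $D_\kappa$ has order $\Phi(\varepsilon)$ for all $\kappa\ge2$. Thus both bounds in Theorem 6.1 have the best possible order in all three regimes.

With $\varepsilon=m^{-1/2}$, we have $\|A^{\rm cyc}\|_F\le\sqrt m$, while $\|A^{\rm tr}\|_F$ has order $m$. So $I(A)\to0$ as $m\to\infty$, although the range of every rating gap tends to infinity.

### 7.3. Paired Rivals and One Erratic Player

Let $m\ge4$ be even. In the first game, $A_{2a-1,2a}=1$ for $a\le m/2$. In the second, $A_{1j}=(-1)^j$ for $j\ge2$. All other match-ups are even.

In both games, $\|A^{\rm tr}\|_F\le2$ and $I(A)$ has order $\sqrt m$. However, $\tau=m/2$ in the first game and $\tau=2$ in the second.

The first game also shows that the logarithm in Corollary 5.3 is necessary. A tour of weight at least $k$ contains $k$ of the positive arcs. So for $k\le m/2$,
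$$
\mathbb P(W\ge k)\le\binom{m/2}{k}\frac{(m-1-k)!}{(m-1)!}\le\frac1{k!}.
$$
With $p=m-1$, the inequality $(k\log p)^p/p!\le p^k$ gives
$$
\nu^p\le\sum_{k\ge1}\frac{k^p}{k!}\le\frac{p!\,e^p}{(\log p)^p}.
$$
The volume radius therefore has order exactly $m/\log m$, while every rating gap has a range of order $m$.

## 8. Conclusion

Two statistics of the advantage matrix describe how much final Elo scores depend on the schedule. The assignment value $\tau$ gives every width of the Elotope, and the tour moment $\nu$ gives its volume radius, both up to universal constants. Keeping match frequencies within a factor $\kappa$ reduces the amplification of small errors from order $m$ to order $\kappa^{1/3}$, until the ratings move by about one unit of log-odds.

The constants $1/24$ and $2^{-19}$ have not been optimised. Theorem 6.1 leaves a gap for games in which a few triangles carry most of the intransitivity, and it assumes bounded log-odds. It remains open to determine the order of $D_\kappa$ for every game.

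## References

[1] D. Balduzzi, K. Tuyls, J. Perolat and T. Graepel. Re-evaluating evaluation. *Advances in Neural Information Processing Systems* 31, 2018.

[2] J. Bang-Jensen and G. Gutin. *Digraphs: Theory, Algorithms and Applications*, 2nd ed. Springer, 2009.

[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

[4] R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient weights from pairwise comparison matrices. *Math. Methods Oper. Res.* 64, 2006.

[5] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for finding a maximum weight Hamiltonian circuit. *Oper. Res.* 27, 1979.

[6] S. Furtado and C. R. Johnson. Efficient vectors in priority setting methodology. arXiv:2305.04886, 2023.

[7] S. Furtado and C. R. Johnson. Cycle products and efficient vectors in reciprocal matrices. arXiv:2312.10481, 2023.

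[8] S. Furtado and C. R. Johnson. Exact bounds for efficient consistent matrices obtained from a reciprocal matrix. arXiv:2510.12358, 2025.

[9] S. Furtado and C. R. Johnson. Rank reversals in efficient vectors for pairwise comparisons. arXiv:2611.13958, 2026.

[10] A. H. Hamilton. *A Multi-Dimensional Extension of the Elo Rating System.* PhD thesis, University of Adelaide, 2024.

[11] A. H. Hamilton, A. Kalenkova and M. Roughan. Elo ratings in the presence of intransitivity. arXiv:2412.14427, 2024.

[12] M. Hanke and M. Neumann. The geometry of the set of scaled projections. *Linear Algebra Appl.* 190, 1993.

[13] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127, 2011.

[14] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.

[15] S. Tang, Y. Wang and C. Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.
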